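# What does a local fit of the exponential factor copula estimate? Persistent bias and a phase transition in the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro-Camilo and Huser (2020) map tail dependence by fitting a stationary exponential factor copula to threshold exceedances in small neighborhoods. We ask whether this recovers the parameters of their non-stationary model. We assume smooth parameter surfaces, a known Matérn smoothness $0<\nu<2$ and a compact parameter set. The number of replicates tends to infinity, and then a fixed layout of stations shrinks to a point. For $\nu\le1$ and rotationally symmetric layouts, the fitted rate converges to the median of three numbers, capped at the edge of the parameter set. These are the true rate, an explicit value inflated by the gradients of the surfaces, and a number determined by the threshold and the neighborhood size alone. For $1<\nu<2$, the rate is overestimated at every threshold unless both gradients vanish. At a fixed threshold, a likelihood based on contrasts removes the bias for all $0<\nu<2$.

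**Keywords:** censored likelihood, factor copula model, local stationarity, pseudo-true parameter, spatial extremes.

## 1 Introduction

The dependence between heavy rainfall amounts at nearby stations changes across a continent. A practical way to describe it is to fit a simple stationary model around each point and to map the estimates. Castro-Camilo and Huser (2020), henceforth CH, did this for U.S. precipitation with the exponential factor copula of Krupskii et al. (2018). This copula has a rate $\lambda$ and a range $\delta$. CH embed it in a model with smooth surfaces $\lambda_{\mathbf s}$ and $\delta_{\mathbf s}$, which they regard as stationary on infinitesimal regions, and they check the method by simulation.

One expects the bias of such a method to vanish with the size of the neighborhood. This happens in local likelihood estimation of covariate-dependent copulas (Acar et al., 2011; Muia, 2026). For Gaussian fields, local likelihood was studied by Anderes and Stein (2011), who examined the bias of a local variance estimator, and by Risser and Calder (2017). We know of no asymptotic theory for the estimator of CH.

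The spatial problem differs from the covariate problem because the copula itself degenerates as the stations approach each other. For a Matérn field, the irregular part of the covariance determines only one combination of variance and range (Zhang, 2004). Separating them requires another term of its expansion (Anderes, 2010). In the factor copula, the rate plays the role of a standard deviation. It also controls how the extent of exceedances changes with their level, a feature studied for general fields by Cotsakis et al. (2024). The likelihood thus has two sources of information on $\lambda$. We show that non-stationarity contaminates the first however small the neighborhood is, while the second fades as the threshold rises.

Our main contribution is the exact outcome of this competition. Consider the exponential correlation, $\nu=1/2$, which CH select for their data. Take a rotationally symmetric neighborhood of size $h$ around $\mathbf s_0$ and a threshold $u=u_h$. Write $(\lambda_0,\delta_0)$ for the true parameters at $\mathbf s_0$, and suppose that
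$$
\eta=\frac{\delta_0^2}{4}\left(\|\nabla\log\lambda_{\mathbf s_0}\|^2+\|\nabla\log\delta_{\mathbf s_0}\|^2\right)<1,
\qquad
\frac{-\log(1-u_h)}{\sqrt{2\log(1/h)}}\to\kappa .
$$
On a large enough compact parameter set, the large-sample limit of the fitted rate tends, as $h\to0$, to
$$
\operatorname{median}\left\{\lambda_0,\ \kappa,\ \lambda_0/\sqrt{1-\eta}\right\}.
$$
A fixed threshold gives the truth. If $1-u_h$ decays like any power of $h$, the limit is the inflated value. In between, the fit returns $\kappa$, which is a function of the tuning parameters.

Section 2 recalls the model and derives the inflated rate. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Modeling non-stationary extremes with an exponential factor

### 2.1 The model

The non-stationary model of CH is the copula of
$$
W(\mathbf s)=Z(\mathbf s)+E/\lambda_{\mathbf s},\qquad \mathbf s\in\mathbb R^2. \tag{2.1}
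$$
Here $E$ is standard exponential, and $Z$ is an independent centered Gaussian field with unit variance and the correlation of Paciorek and Schervish (2006),
$$
\rho(\mathbf s,\mathbf s')=\frac{2\delta_{\mathbf s}\delta_{\mathbf s'}}{\delta_{\mathbf s}^2+\delta_{\mathbf s'}^2}\,
\mathcal M_\nu\!\left(\frac{2\sqrt{2\nu}\,\|\mathbf s-\mathbf s'\|}{(\delta_{\mathbf s}^2+\delta_{\mathbf s'}^2)^{1/2}}\right),
\qquad \mathcal M_\nu(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu\mathcal K_\nu(x). \tag{2.2}
$$
This is their equation (4.2), with the factor $x^\nu$ restored. The stationary model has constant parameters $\theta=(\lambda,\delta)$. The joint tail is of Hüsler–Reiss type, with variogram and tail dependence coefficient
$$
\gamma(\mathbf s,\mathbf s')=(\lambda_{\mathbf s}-\lambda_{\mathbf s'})^2+2\lambda_{\mathbf s}\lambda_{\mathbf s'}\{1-\rho(\mathbf s,\mathbf s')\},
\qquad \chi=2\{1-\Phi(\sqrt\gamma/2)\}.
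$$

### 2.2 The variogram at short distances

Let $\theta_0=(\lambda_0,\delta_0)$, and let $\mathbf g_\lambda,\mathbf g_\delta$ be the gradients of $\log\lambda_{\mathbf s},\log\delta_{\mathbf s}$ at $\mathbf s_0$. Put $\eta=\delta_0^2(\|\mathbf g_\lambda\|^2+\|\mathbf g_\delta\|^2)/4$.

For $\nu\in(0,2)\setminus\{1\}$, the Bessel series gives
$$
1-\mathcal M_\nu(x)=\frac{\Gamma(1-\nu)}{4^\nu\Gamma(1+\nu)}x^{2\nu}f_1(x^2)+\frac{x^2}{4(\nu-1)}f_0(x^2),
$$
where $f_0,f_1$ are entire and equal to one at zero. The prefactor in (2.2) is $1/\cosh\{\log(\delta_{\mathbf s}/\delta_{\mathbf s'})\}$. Hence, with $\mathbf l=\mathbf s-\mathbf s'$,
$$
\gamma(\mathbf s,\mathbf s')=H_1(\mathbf s,\mathbf s')\|\mathbf l\|^{2\nu}+H_0(\mathbf s,\mathbf s'). \tag{2.3}
$$
The functions $H_0,H_1$ are as smooth as the surfaces, and $H_1(\mathbf s_0,\mathbf s_0)$ is a constant multiple of $\lambda_0^2\delta_0^{-2\nu}$. At distances $O(h)$ from $\mathbf s_0$,
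$$
H_0(\mathbf s,\mathbf s')=\lambda_0^2\left\{\frac{2\nu\|\mathbf l\|^2}{(\nu-1)\delta_0^2}+(\mathbf g_\lambda^T\mathbf l)^2+(\mathbf g_\delta^T\mathbf l)^2\right\}+O(h^3). \tag{2.4}
$$
For $\nu=1$, the corresponding expansion is
$$
\gamma=4\lambda_0^2\delta_0^{-2}\|\mathbf l\|^2\{\log(\delta_0/\|\mathbf l\|)+c_0\}
+\lambda_0^2\{(\mathbf g_\lambda^T\mathbf l)^2+(\mathbf g_\delta^T\mathbf l)^2\}+O\{h^3\log(1/h)\}, \tag{2.5}
$$
with an absolute constant $c_0$.

The gradients enter at the same order as the quadratic term that separates $\lambda$ from $\delta$. Average these expansions over directions and match both coefficients to those of a stationary model. The solution is
$$
\lambda^\dagger=\lambda_0\left(1+\frac{\nu-1}{\nu}\,\eta\right)^{\nu/(2\nu-2)},
\qquad \delta^\dagger=\delta_0(\lambda^\dagger/\lambda_0)^{1/\nu}. \tag{2.6}
$$
For $\nu=1$ we read $\lambda^\dagger=\lambda_0e^{\eta/2}$. If the bracket is not positive, we set $\lambda^\dagger=\infty$. In all cases $\lambda^\dagger\ge\lambda_0$, with equality only if $\eta=0$.

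## 3 Limits of local likelihood inference with partial censoring

### 3.1 Setting

The stations are $\mathbf s_j=\mathbf s_0+h\mathbf x_j$, $j=0,\dots,d$, with $\mathbf x_0=\mathbf 0$. We assume the following throughout.

**(A1)** The smoothness $\nu\in(0,2)$ is known. Both surfaces are positive and $C^4$ near $\mathbf s_0$.

**(A2)** The points $\mathbf x_j$ are fixed, distinct and not collinear, and $d\ge3$. The common threshold $u=u_h\in(0,1)$ is bounded away from zero.

**(A3)** The parameter set is $\Theta=[\lambda_-,\lambda_+]\times[\delta_-,\delta_+]\subset(0,\infty)^2$, where
$$
\lambda_-<\lambda_0<\lambda_+,\qquad
\delta_-<\frac{\delta_0\lambda_-}{\lambda_0\sqrt{1+\eta}},\qquad
\delta_+>\delta_0(\lambda_+/\lambda_0)^{\max(1,1/\nu)}.
$$

Let $Y_j$ be $W(\mathbf s_j)$ transformed to the standard exponential scale, and put $t=-\log(1-u)$. Let $\ell(\theta;\mathbf Y)$ be the log-likelihood of the censored vector $\{\max(Y_j,t)\}_j$ under the stationary copula. The estimator of CH maximizes the sum of $\ell$ over $N$ independent replicates, with margins estimated by ranks.

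For fixed $h$, this estimator approaches the set of maximizers of $\mathbb E\,\ell(\theta;\mathbf Y)$ almost surely as $N\to\infty$. The argument is standard (White, 1982; Genest et al., 1995). The function $\ell$ is jointly continuous off the hyperplanes $Y_j=t$ and is $O(1+\|\mathbf Y\|^2)$. The empirical law of the rank-transformed data converges weakly and has bounded fourth moments. So the average log-likelihood converges uniformly on $\Theta$.

We write $\theta_h=(\lambda_h,\delta_h)$ for any maximizer of $\mathbb E\,\ell$ over $\Theta$, and let $h\to0$.

### 3.2 Rough fields

For $\nu\le1$, define $a_h=h^{2-2\nu}$ if $\nu<1$, and $a_h=1/\log(1/h)$ if $\nu=1$.

**Proposition 1.** *Let $\nu\le1$, and let the layout be invariant under rotation by $2\pi/n$ for some $n\ge3$. Suppose that*
$$
\frac{-\log(1-u_h)}{\sqrt{2\log(1/a_h)}}\to\kappa\in[0,\infty].
$$
*Then*
$$
\lambda_h\to\max\{\lambda_0,\ \min(\kappa,\lambda^\dagger,\lambda_+)\},
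\qquad \lambda_h\delta_h^{-\nu}\to\lambda_0\delta_0^{-\nu}.
$$
*In particular, $\theta_h\to\theta_0$ if and only if $\eta=0$ or $\kappa\le\lambda_0$. If $u_h$ is bounded away from one, then $\theta_h\to\theta_0$ without the symmetry assumption.*

The symmetry holds, for example, for the points of a square or triangular grid in a disk centered at a grid point.

The three phases come from two penalties in the likelihood. A mismatch in the quadratic term of the variogram costs about $a_h^2$ and pulls $\lambda$ toward $\lambda^\dagger$. A rate $\lambda>\lambda_0$ gives the wrong sub-asymptotic behavior, at a cost of $\exp\{-(1+o(1))t^2/\lambda^2\}$. The second cost overtakes the first at $\lambda=\kappa$.

If $\nu<1$, $\eta\ge\nu/(1-\nu)$ and $\kappa=\infty$, the fitted rate goes to $\lambda_+$, however large this bound is.

### 3.3 Differentiable fields

For $\nu>1$, the quadratic term leads the variogram, and no threshold removes the bias.

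**Proposition 2.** *Let $1<\nu<2$. No symmetry is assumed.*

*(i) If $\eta>0$, then $\liminf_{h\to0}\lambda_h>\lambda_0$. If $\eta=0$, then $\theta_h\to\theta_0$.*

*(ii) If $u_h\to1$ and $\lambda^\dagger\le\lambda_+$, then $\theta_h\to(\lambda^\dagger,\delta^\dagger)$.*

The limits in Propositions 1 and 2(ii) do not depend on the number of stations. For $\eta=1/2$, the ratio $\lambda^\dagger/\lambda_0$ is about $1.41$, $1.28$ and $1.26$ at $\nu=1/2$, $1$ and $3/2$.

### 3.4 A corrected likelihood

Contrasts that annihilate affine functions eliminate the contaminated term, as in restricted likelihood for intrinsic random functions (Kitanidis, 1983). Let $\mathbf C$ be a $(d-2)\times(d+1)$ matrix of full rank whose rows are such contrasts. Let $\psi_\lambda(y)$ be the $(1-e^{-y})$-quantile of $\lambda W-\lambda^2/2$ in the stationary model. Define
$$
\ell^\circ(\theta;\mathbf Y)=\mathbb I(\min_jY_j>t)\left[\log\phi_{d-2}\{\mathbf C\psi_\lambda(\mathbf Y);\lambda^2\mathbf C\boldsymbol\Sigma_{\mathbf Z}\mathbf C^T\}+(d-2)\log\psi_\lambda'(Y_0)\right].
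$$
Here $\boldsymbol\Sigma_{\mathbf Z}$ is the stationary correlation matrix of the stations, and $\phi_k(\cdot\,;\boldsymbol\Sigma)$ is the centered Gaussian density with covariance $\boldsymbol\Sigma$.

**Proposition 3.** *For $0<\nu<2$ and a fixed threshold, the maximizers of $\mathbb E\,\ell^\circ(\theta;\mathbf Y)$ over $\Theta$ converge to $\theta_0$ as $h\to0$. No symmetry is assumed.*

## 4 Concluding remarks

The results identify which parts of a local fit survive non-stationarity. In the setting of Proposition 1, $\lambda\delta^{-\nu}$ is always recovered, and with it the leading behavior of $1-\chi$ at short lags. The separate maps of rate and range need not be recovered. This supports the advice of CH against extrapolating beyond the neighborhood. It also gives a new reason for their moderate threshold: raising it can create bias, even when the data follow (2.1) exactly.

Our limits are iterated, and we have not quantified how many replicates are needed to approach them. We have not treated asymmetric layouts with $\nu\le1$ and $u_h\to1$, or a growing number of stations. We have also left out $\nu\ge2$, which includes the value $2.5$ in the simulations of CH.

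## Appendix A. Expressions and bounds for the likelihood

Below, $C$ and $c$ are large and small positive constants that may change from line to line. They do not depend on $h$, $t$ or $\theta\in\Theta$, and $h$ is small. Put
$$
r=\delta/\delta_0,\qquad \mu=\log(\lambda/\lambda_0)-\nu\log r,\qquad
\beta(r)=\frac{\nu}{\nu-1}(r^{2\nu-2}-1),
$$
with $\beta(r)=2\log r$ if $\nu=1$. The function $\beta$ is increasing, and $\beta(\delta^\dagger/\delta_0)=\eta$ when $\lambda^\dagger<\infty$.

### A.1 Marginal transformations

Let $m=\phi/\Phi$ and $k=-m'$. The function $k$ is decreasing with values in $(0,1)$ (Sampford, 1953), and $k'$ is bounded by the Mills ratio expansion. Define
$$
z_\lambda(y)=\psi_\lambda(y)/\lambda-\lambda/2,\qquad e_\lambda=\log\psi_\lambda',\qquad S_\lambda=\psi_\lambda\circ\psi_{\lambda_0}^{-1},
$$
and $v_\lambda^2=\mathbb E\,e_\lambda(t+E)^2$.

**Lemma 1.** *The following hold uniformly for $\lambda$ in compact subsets of $(0,\infty)$.*

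*(a) At a station with rate $\lambda$, given $Y=y$, the variable $Z-\lambda$ is standard normal conditioned to lie below $z=z_\lambda(y)$. Its mean is $-m(z)$ and its variance is $1-k(z)$.*

*(b) We have $\partial_\lambda e_\lambda=k(z_\lambda)/\lambda>0$, and $e_\lambda(y)$ decreases to zero as $y\to\infty$. As $t\to\infty$,*
$$
v_\lambda=\exp\{-(1+o(1))t^2/(2\lambda^2)\},\qquad \mathbb E\,e_\lambda(t+E)=o(v_\lambda).
$$

*(c) The functions $S_\lambda'$, $1/S_\lambda'$ and $S_\lambda''$ are bounded. The first and second derivatives of $(\lambda,x)\mapsto S_\lambda^{-1}(x)$ are $O(1+x_-^2)$, where $x_-=\max(-x,0)$. As $x\to\infty$, those of $(\lambda,x)\mapsto S_\lambda(x)-x$ are at most $\exp[-(1-o(1))x^2/\{2\max(\lambda,\lambda_0)^2\}]$ in absolute value.*

*Proof.* Let $X=\lambda Z-\lambda^2/2+E$ and $z=x/\lambda-\lambda/2$. The joint density of $(X,Z-\lambda)$ at $(x,w)$ is $e^{-x}\phi(w)\mathbb I(w<z)$, which gives (a).

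The density of $X$ is $e^{-x}\Phi(z)$, and its survival function is $\Phi(-z-\lambda)+e^{-x}\Phi(z)$. Implicit differentiation gives
$$
\partial_\lambda\psi_\lambda=-m(z_\lambda),\qquad
\psi_\lambda'=1+\frac{m(z_\lambda)}{m(-z_\lambda-\lambda)}. \tag{A.1}
$$
Differentiating the first identity in $y$ gives $\partial_\lambda e_\lambda$. The second shows that $e_\lambda$ decreases and that $e_\lambda\sim\phi(z_\lambda)/z_\lambda$. Since $\psi_\lambda(y)=y+o(1)$, the order of $v_\lambda$ follows.

For fixed $a>0$, Cauchy–Schwarz gives $\mathbb E\,e_\lambda(t+E)\le\sqrt a\,v_\lambda+e_\lambda(t+a)$. Moreover $e_\lambda(t+a)=o\{e_\lambda(t+a/2)\}=o(v_\lambda)$. Letting $a\to0$ completes (b).

By (A.1), $S_\lambda$ is the flow of the equation $\partial_\lambda S=-m(S/\lambda-\lambda/2)$, started from the identity at $\lambda_0$. The first two $S$-derivatives of the right side are bounded. The right side and its $\lambda$-derivative are $O(1+S_-)$. As $S\to\infty$, all of these are bounded by a polynomial times $\phi(S/\lambda-\lambda/2)$. Differentiating the flow and its inverse gives (c). ∎

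### A.2 Covariances of the increments

Let $P$ be the true law of $\mathbf Y$ and $Q_\theta$ its stationary law. A *model* means $P$ or $Q_\theta$. In a given model, write $\lambda^{(j)}$, $\rho_{ij}$ and $\gamma_{ij}$ for the rates, correlations and variogram at the stations. For an invertible $d\times d$ matrix $\mathbf T$, and indices running over $1,\dots,d$, put
$$
\boldsymbol\Omega=\tfrac12\mathbf T(\gamma_{i0}+\gamma_{j0}-\gamma_{ij})_{ij}\mathbf T^T,\qquad
\mathbf n=\tfrac12\mathbf T(\gamma_{j0})_j,\qquad
\mathbf b=\mathbf T(\lambda^{(j)}\rho_{j0}-\lambda^{(0)})_j .
$$

**Lemma 2.** *One can choose $\mathbf T=\mathbf T_h$, common to all models, with the following properties.*

*(a) We have $h=O(\|\mathbf T^{-1}\|)$ and $\|\mathbf T\|\|\mathbf T^{-1}\|^2=O(h^c)$. In every model, $\boldsymbol\Omega$, $\boldsymbol\Omega^{-1}$ and $\mathbf b$ are bounded, $\gamma_{ij}=O(\|\mathbf T^{-1}\|^2)$, and*
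$$
\mathbf n=O(h^c),\qquad \mathbf b=\mathbf T(\lambda^{(j)}-\lambda^{(0)})_j+O(h^c).
$$

*(b) Let $\nu\le1$. Then $\boldsymbol\Omega_{\theta_0}=\mathbf I$, and there is a positive semidefinite matrix $\boldsymbol\Pi$ of rank two, with $\|\boldsymbol\Pi\|\asymp a_h$, such that*
$$
\boldsymbol\Omega_\theta=e^{2\mu}\{\mathbf I+\beta(r)\boldsymbol\Pi\}+O(a_h^{1+c}),\qquad
\|\boldsymbol\Omega_P-\mathbf I\|^2=O(a_h^{1+c}),\qquad \mathbf b_P=O(a_h^c).
$$
*For a symmetric layout, the average of $\boldsymbol\Omega_P$ over the $n$ rotations of the stations is $\mathbf I+\eta\boldsymbol\Pi+O(a_h^{1+c})$.*

*(c) Let $\nu>1$ and $\tau^2=(\nu-1)\delta_0^2/(2\nu)$. Then $\mathbf b_P\to(\tau\mathbf g_\lambda^T,\mathbf 0^T)^T$, and*
$$
\boldsymbol\Omega_\theta\to e^{2\mu}\operatorname{diag}(r^{2\nu-2}\mathbf I_2,\mathbf I_{d-2}),\qquad
\boldsymbol\Omega_P\to\operatorname{diag}\{\mathbf I_2+\tau^2(\mathbf g_\lambda\mathbf g_\lambda^T+\mathbf g_\delta\mathbf g_\delta^T),\mathbf I_{d-2}\}.
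$$

*Proof.* Let $\mathbf G=(\mathbf x_i^T\mathbf x_j)_{ij}$, which has rank two. Let $\boldsymbol\Sigma_0=\frac12(\gamma_{i0}+\gamma_{j0}-\gamma_{ij})_{ij}$ under $Q_{\theta_0}$.

We use a standard fact (Wendland, 2005, Chapter 8). The kernel $-\|\mathbf l\|^{2\nu}$, $0<\nu<1$, is strictly positive definite on contrasts that annihilate constants. The kernels $\|\mathbf l\|^2\log\|\mathbf l\|$ and $\|\mathbf l\|^{2\nu}$, $1<\nu<2$, are strictly positive definite on contrasts that annihilate affine functions. For increments, the latter contrasts form $\ker\mathbf G$. It follows that, as quadratic forms,
$$
\boldsymbol\Sigma_0\asymp h^{2\nu}\mathbf I,\qquad h^2\{\log(1/h)\mathbf G+\mathbf I\},\qquad h^2\mathbf G+h^{2\nu}\mathbf I
$$
for $\nu<1$, $\nu=1$ and $\nu>1$, respectively.

For $\nu\le1$, take $\mathbf T=\boldsymbol\Sigma_0^{-1/2}$ and $\boldsymbol\Pi=2\lambda_0^2\delta_0^{-2}h^2\mathbf T\mathbf G\mathbf T^T$. Then $\|\mathbf T\|=O(h^{-\nu})$ and $\|\boldsymbol\Pi\|\asymp a_h$. The formula for $\boldsymbol\Omega_\theta$ is (2.3)–(2.5) with constant surfaces. The same expansions give $\boldsymbol\Omega_P-\mathbf I=O(h+a_h)$, and we have $h^2=O(a_h^{1+c})$.

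Averaging over rotations removes the linear Taylor terms of $H_1$ and replaces $(\mathbf g^T\mathbf l)^2$ by $\|\mathbf g\|^2\|\mathbf l\|^2/2$. The normalized remainder is $O(h^2+ha_h)$ if $\nu<1$, and $O\{h\log(1/h)\}$ if $\nu=1$. Also, $\mathbf T(\lambda_{\mathbf s_j}-\lambda_0)_j=O(a_h^{1/2}+h^{2-\nu})$.

For $\nu>1$, let the first two rows of $\mathbf T$ compute $\tau/\lambda_0$ times the least-squares slope of the increments on $h\mathbf x_j$. Let the other rows be $h^{-\nu}$ times a fixed basis of $\ker\mathbf G$, orthonormal for the limit of $h^{-2\nu}\boldsymbol\Sigma_0$ on that space.

The term $H_1\|\mathbf l\|^{2\nu}$ contributes $\mathbf I_{d-2}+o(1)$ to the lower block of $\boldsymbol\Omega_P$, and $O(h^{\nu-1})$ elsewhere. By (2.4), the term $H_0$ gives the stated upper block. Its Taylor terms of total degree at most two vanish in the off-diagonal block, and those of degree at most three vanish in the lower block. Its contributions there are therefore $O(h^{2-\nu})$ and $O(h^{4-2\nu})$. The same calculation gives the limit of $\boldsymbol\Omega_\theta$.

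In the three cases, $\|\mathbf T\|=O(h^{-\nu})$ and $\|\mathbf T^{-1}\|^2\asymp h^{2\nu}$, $h^2\log(1/h)$ and $h^2$. Together with $1-\rho_{j0}\le C\gamma_{j0}$, this gives (a) and the claims about $\mathbf b_P$. ∎

### A.3 The density and the effect of censoring

We use the coordinates $(Y_0,\boldsymbol\xi)$, common to all models, where
$$
R_j=\psi_{\lambda_0}(Y_j),\qquad \boldsymbol\xi=\mathbf T(R_j-R_0)_j .
$$
In a given model, put $X_j=S_{\lambda^{(j)}}(R_j)$, $\boldsymbol\zeta=\mathbf T(X_j-X_0)_j$ and $z=z_{\lambda^{(0)}}(Y_0)$. Under that model, $X_j=\lambda^{(j)}Z_j-(\lambda^{(j)})^2/2+E$, where $Z_j=Z(\mathbf s_j)$.

By Gaussian regression, $\boldsymbol\zeta$ equals $-\mathbf n+\mathbf b(Z_0-\lambda^{(0)})$ plus an $N(\mathbf 0,\boldsymbol\Omega-\mathbf b\mathbf b^T)$ vector independent of $(Z_0,E)$. Lemma 1(a) then gives the density of $\boldsymbol\xi$ given $Y_0$ as
$$
\phi_d(\boldsymbol\zeta+\mathbf n;\boldsymbol\Omega)\,\frac{\Phi(\tilde z)}{\Phi(z)}\prod_{j=1}^dS'_{\lambda^{(j)}}(R_j),
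\qquad
\tilde z=\frac{z-\mathbf b^T\boldsymbol\Omega^{-1}(\boldsymbol\zeta+\mathbf n)}{(1-\mathbf b^T\boldsymbol\Omega^{-1}\mathbf b)^{1/2}}. \tag{A.2}
$$
This is a conditional version of the density formula in CH. We call it $p$ under $P$ and $q_\theta$ under $Q_\theta$.

Put $\varepsilon=e_\lambda(Y_0)-e_{\lambda_0}(Y_0)=\log S_\lambda'(R_0)$ and $\mathcal A=\{\max_jY_j>t\}$. On $\mathcal A$, every $X_j$ is at least $-C(1+\|\boldsymbol\zeta\|)$. Taylor's formula and Lemmas 1(c) and 2(a) give, on $\mathcal A$,
$$
\begin{aligned}
\text{for }P:&\quad \boldsymbol\xi=\boldsymbol\zeta+m(z)\mathbf b+O\{h^c(1+\|\boldsymbol\zeta\|)^4\},\\
\text{for }Q_\theta:&\quad \boldsymbol\zeta=e^{\varepsilon}\boldsymbol\xi+O(h^c\|\boldsymbol\xi\|^2),\qquad
\boldsymbol\xi=e^{-\varepsilon}\boldsymbol\zeta+O(h^c\|\boldsymbol\zeta\|^2).
\end{aligned} \tag{A.3}
$$

Let $K(\theta)$ be $e^t$ times the Kullback–Leibler divergence between the censored versions of $P$ and $Q_\theta$. Then $\theta_h$ minimizes $K$. Define the nonnegative measure
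$$
\mathcal D(B)=e^t\int_B\{p\log(p/q_\theta)-p+q_\theta\}\,e^{-y}\,\mathrm dy\,\mathrm d\boldsymbol\xi,
$$
and let $\mathcal B=\{\min_jY_j\le t<\max_jY_j\}$ be the event of partial censoring.

**Lemma 3.** *In every model, $e^t\mathbb E(\|\boldsymbol\xi\|^a;\mathcal A)$ is bounded for each $a\ge0$. On $\mathcal A$, both $\log p$ and $|\log q_\theta|$ are at most $C(1+\|\boldsymbol\xi\|^4)$. Moreover,*
$$
K(\theta)=\mathcal D(Y_0>t)+O\{\mathcal D(\mathcal B)\},\qquad
e^t(P+Q_\theta)(\mathcal B)+\mathcal D(\mathcal B)=O(h^c).
$$

*Proof.* Condition on $Y_j=y>t$. By Lemma 1(a), the law of $(Z_i)_i$ has a bounded density with respect to the Gaussian law with the same covariance and mean $(\lambda^{(j)}\rho_{ij})_i$. Under the latter, $\boldsymbol\zeta$ has covariance $\boldsymbol\Omega$ and mean $\frac12\mathbf T(\gamma_{0j}-\gamma_{ij})_i=O(h^c)$. Apply (A.3) and sum over $j$ to get the moment bounds.

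The bounds on the log-densities follow from (A.2), (A.3) and the inequality $z\ge-C(1+\|\boldsymbol\xi\|)$ on $\mathcal A$.

Since $\psi_{\lambda_0}'\ge1$,
$$
|Y_j-Y_0|\le\|\mathbf T^{-1}\|\,\|\boldsymbol\xi\|. \tag{A.4}
$$
On $\mathcal B$, the right side also bounds $|Y_0-t|$. Splitting at $\|\boldsymbol\xi\|=\|\mathbf T^{-1}\|^{-1/2}$ gives $e^t(P+Q_\theta)(\mathcal B)=O(h^c)$. Cauchy–Schwarz then gives $\mathcal D(\mathcal B)=O(h^c)$.

Write $K$ with the same nonnegative integrand as $\mathcal D$. Uncensored observations contribute $\mathcal D(\min_jY_j>t)$. Partially censored ones contribute at most $\mathcal D(\mathcal B)$, by the log-sum inequality. The fully censored atom contributes at most
$$
e^t\{P(\mathcal A)-Q_\theta(\mathcal A)\}^2/Q_\theta(\mathcal A^c).
$$
The denominator is at least $u-o(1)$. Since $Y_0$ has the same law in both models, the difference in the numerator is $(P-Q_\theta)(\mathcal B\cap\{Y_0\le t\})$. Cauchy–Schwarz and the inequality $(\sqrt p-\sqrt q)^2\le p\log(p/q)-p+q$ now bound this contribution by $C\mathcal D(\mathcal B)$. ∎

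## Appendix B. Limiting behavior of the local fit

### B.1 First-order limit

Define the following functions of $Y_0$:
$$
\alpha_2=e^{2\varepsilon-2\mu},\qquad \alpha_1=r^{2-2\nu}\alpha_2,\qquad
J=1+\frac{\tau^2}{2}\left[\|\mathbf g_\delta\|^2+\{1-k(z_{\lambda_0}(Y_0))\}\|\mathbf g_\lambda\|^2\right],
$$
the last one for $\nu>1$ only. With $Y_0-t$ standard exponential, put
$$
M_t(\theta)=
\begin{cases}
\frac d2\,\mathbb E(\alpha_2-\log\alpha_2), & \nu\le1,\\[2pt]
\mathbb E(J\alpha_1-\log\alpha_1)+\frac{d-2}2\,\mathbb E(\alpha_2-\log\alpha_2), & \nu>1.
\end{cases}
$$
For $t=\infty$, set $\varepsilon=k=0$, so that $J=1+(\nu-1)\eta/\nu$.

**Lemma 4.** *If $h\to0$ and $t\to t_\infty\in(0,\infty]$, then $K(\theta)-K(\theta_0)\to M_{t_\infty}(\theta)-M_{t_\infty}(\theta_0)$ uniformly on $\Theta$.*

*Proof.* By Lemma 3, the left side is $\mathbb E_P\{\log(q_{\theta_0}/q_\theta)\mid Y_0>t\}+o(1)$. For $Q_\theta$, we have $\mathbf b,\mathbf n\to\mathbf 0$. So (A.2) and (A.3) give
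$$
\log q_\theta=\log\phi_d(\boldsymbol\xi;e^{-2\varepsilon}\boldsymbol\Omega_\theta)+o(1),
$$
uniformly for $Y_0>t$ and bounded $\boldsymbol\xi$. Lemma 3 supplies uniform integrability. Under $P$, Lemma 1(a) and (A.3) give
$$
\mathbb E(\boldsymbol\xi\boldsymbol\xi^T\mid Y_0)=\boldsymbol\Omega_P-k(z)\mathbf b_P\mathbf b_P^T+o(1), \tag{B.1}
$$
uniformly for $Y_0>t$. Substituting Lemma 2(b) or (c) gives the result. ∎

Thus limit points of $\theta_h$ minimize $M_{t_\infty}$. For finite $t$,
$$
\mathbb E(\alpha_2-\log\alpha_2)\ \text{ is minimized only at }\theta_0. \tag{B.2}
$$
Indeed, the minimum requires $e_\lambda(y)-e_{\lambda_0}(y)=\mu$ for all $y>t$. Letting $y\to\infty$ gives $\mu=0$, and then Lemma 1(b) gives $\lambda=\lambda_0$.

*Proof of Proposition 2.* It suffices to examine the minimizers of $M_t$ for each $t\in(0,\infty]$. Put $A=e^{\varepsilon}\lambda_0/\lambda$, so that $\alpha_1=A^2r^2$ and $\alpha_2=A^2r^{2\nu}$. By Lemma 1(b),
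$$
\frac{\partial\log A}{\partial\log\lambda}=-\sigma,\qquad \sigma=1-k\{z_\lambda(Y_0)\}\in(0,1].
$$
The function $\sigma$ is nondecreasing in $Y_0$.

If $t=\infty$, the minimum is attained exactly when $\alpha_1=1/J$ and $\alpha_2=1$. These equations give (2.6), which proves (ii). If $\eta=0$ and $t$ is arbitrary, the minimum requires $\alpha_1=\alpha_2=1$. Then $r=A=1$, so $\theta=\theta_0$.

Now let $\eta>0$, so that $J>1$. With $B_1=2(J\alpha_1-1)$ and $B_2=(d-2)(\alpha_2-1)$,
$$
\frac{\partial M_t}{\partial\log\delta}=\mathbb EB_1+\nu\,\mathbb EB_2,\qquad
\frac{\partial M_t}{\partial\log\lambda}=-\mathbb E\{\sigma(B_1+B_2)\}.
$$
The second derivative of $M_t$ in $\log\delta$ is positive. We have $\lambda_0/\lambda_+\le A\le\lambda_0/\lambda_-$ and $J\le1+\eta$, so (A3) places the optimal $\delta$ in the interior for every $\lambda$. There, $\mathbb EB_1=-\nu\,\mathbb EB_2$.

Take $\lambda\le\lambda_0$ with its optimal $\delta$. Then $A\ge1$, and $A$ is nondecreasing in $Y_0$. We claim that $\mathbb EB_2<0$. Otherwise,
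$$
\mathbb E\alpha_1=(\mathbb EA^2)^{1-1/\nu}(\mathbb E\alpha_2)^{1/\nu}\ge1,
$$
so $\mathbb EB_1>0$, contradicting $\mathbb EB_1=-\nu\,\mathbb EB_2$. Both $\sigma$ and $B_1+B_2$ are nondecreasing in $Y_0$. Chebyshev's association inequality therefore gives
$$
\mathbb E\{\sigma(B_1+B_2)\}\ge(\mathbb E\sigma)(1-\nu)\,\mathbb EB_2>0 .
$$
Hence $\min_\delta M_t$ has a negative derivative throughout $[\lambda_-,\lambda_0]$, and every minimizer has $\lambda>\lambda_0$. ∎

*Proof of Proposition 3.* By Section A.2,
$$
h^{-2\nu}\lambda^2\mathbf C\boldsymbol\Sigma_{\mathbf Z}\mathbf C^T\to e^{2\mu}\boldsymbol\Sigma_*
$$
for a fixed positive definite matrix $\boldsymbol\Sigma_*$. We can write $h^{-\nu}\mathbf C\psi_\lambda(\mathbf Y)=\mathbf L_h\boldsymbol\zeta$, with $\boldsymbol\zeta$ computed for $Q_\theta$ and $\mathbf L_h\mathbf L_h^T\to\boldsymbol\Sigma_*$. If $\nu>1$, the first two columns of $\mathbf L_h$ vanish.

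By (A.3), (B.1) and Lemma 2, the second moment of $\mathbf L_h\boldsymbol\zeta$ under $P$, given $Y_0>t$ at a fixed value, tends to $e^{2\varepsilon}\boldsymbol\Sigma_*$. After terms free of $\theta$ are removed, Lemma 3 lets us replace the event $\{\min_jY_j>t\}$ by $\{Y_0>t\}$. So, up to such terms, $-e^t\,\mathbb E\,\ell^\circ$ converges uniformly to $\frac{d-2}2\mathbb E(\alpha_2-\log\alpha_2)$. Apply (B.2). ∎

### B.2 Second-order limit for rough fields

For $\nu\le1$, the function $M_\infty$ is constant along the ridge $\mu=0$, so a finer expansion is needed.

Assume that the layout is symmetric. Rotations permute the stations and leave $\ell$ unchanged. We may therefore replace $P$ by the equal mixture of its $n$ rotated versions, with conditional density $\bar p$. This changes $K$ by a term free of $\theta$, and Lemma 3 remains valid. From now on, $K$ and $\mathcal D$ refer to the mixture.

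Let $\pi_h$ be half the Frobenius norm of $\boldsymbol\Pi-d^{-1}(\operatorname{tr}\boldsymbol\Pi)\mathbf I$. Since $\boldsymbol\Pi$ has rank two and $d\ge3$, we have $\pi_h\asymp a_h$.

**Lemma 5.** *Let $h\to0$ and $t\to\infty$, and let $\theta\in\Theta$ vary so that $\mu\to0$. Put $\omega=|\mu|+a_h+v_{\max(\lambda,\lambda_0)}$. Then*
$$
K(\theta)=d\,\mathbb E\varepsilon^2+d\left[\mu-\frac{\{\eta-\beta(r)\}\operatorname{tr}\boldsymbol\Pi}{2d}\right]^2+\{\eta-\beta(r)\}^2\pi_h^2+o(\omega^2),
$$
*where $Y_0-t$ is standard exponential in the expectation.*

*Proof.* Note that $h\le\omega^c$. Let $L=\omega^{-a}$, where $a>0$ is fixed and so small that the powers of $L$ below are absorbed by decreasing $c$. By Lemma 3,
$$
\mathcal D(\mathcal A\cap\{\|\boldsymbol\xi\|>L\})=O(\omega^3).
$$
We work on $\mathcal A\cap\{\|\boldsymbol\xi\|\le L\}$. There, (A.4) gives $Y_j\ge t-1$ and $R_j\ge t-2$ for every $j$.

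*The marginal transformations.* By Lemma 1(b) and (c), the first and second derivatives of $S_\lambda(x)-x$ are at most $\omega^{1-o(1)}$ in absolute value at all relevant arguments. So is $\varepsilon$. In the Taylor expansion of $\boldsymbol\zeta$, the second derivatives are multiplied by $O(h^cL^2)$. The first $\lambda$-derivative is multiplied by $\mathbf T(\lambda^{(j)}-\lambda^{(0)})_j=O(a_h^c)$. Hence, for $Q_\theta$,
$$
\boldsymbol\zeta=e^\varepsilon\boldsymbol\xi+O(\omega^{1+c}),\qquad
\sum_{j=1}^d\log S'_{\lambda^{(j)}}(R_j)=d\varepsilon+O(\omega^{1+c}).
$$
The same holds with $\varepsilon$ replaced by zero for each rotation of $P$.

*The ratio $\Phi(\tilde z)/\Phi(z)$.* In every model, $\mathbf b=O(\omega^c)$. So $\tilde z-z=O\{\omega^c(L+z)\}$, while $z\ge(1-o(1))t/\max(\lambda,\lambda_0)$. The mean value theorem gives
$$
|\log\Phi(\tilde z)-\log\Phi(z)|\le m\{(1-o(1))z\}\,|\tilde z-z|=O(\omega^{1+c}).
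$$

*The Gaussian factor.* Put $f=\phi_d(\boldsymbol\xi+\mathbf n_{\theta_0};\mathbf I)$ and $\mathcal H(\boldsymbol\Lambda)=(\boldsymbol\xi^T\boldsymbol\Lambda\boldsymbol\xi-\operatorname{tr}\boldsymbol\Lambda)/2$. The vector $(\gamma_{j0})_j$ is the diagonal of $\mathbf T^{-1}\boldsymbol\Omega\mathbf T^{-T}$. Thus $\mathbf n$ is a linear function of $\boldsymbol\Omega$, of norm $O(h^c)$. Expanding (A.2) with Lemma 2(b) gives
$$
q_\theta/f=1+\mathcal H\{2(\mu-\varepsilon)\mathbf I+\beta(r)\boldsymbol\Pi\}+O(\omega^{1+c}).
$$
For each rotation of $P$, the ratio $p/f$ is one plus a linear function of $\boldsymbol\Omega_P-\mathbf I$. This linear function is the same for all rotations, and the error is
$$
O(\|\boldsymbol\Omega_P-\mathbf I\|^2L^4+\omega^{1+c})=O(\omega^{1+c}).
$$
Averaging over rotations gives
$$
\bar p/f=1+\mathcal H(\eta\boldsymbol\Pi)+O(\omega^{1+c}).
$$

*Integration.* Put $\boldsymbol\Lambda=2(\varepsilon-\mu)\mathbf I+\{\eta-\beta(r)\}\boldsymbol\Pi$, so that $\|\boldsymbol\Lambda\|\le\omega^{1-o(1)}$. The two expansions imply
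$$
\bar p\log(\bar p/q_\theta)-\bar p+q_\theta=f\,\{\tfrac12\mathcal H(\boldsymbol\Lambda)^2+O(\omega^{2+c})\}.
$$
By (A.4), the remaining part of $\mathcal B$ lies in the strip $|Y_0-t|\le\omega^c$. Hence $\mathcal D(\mathcal B)=O(\omega^{2+c})$. Under the standard Gaussian law, $\mathcal H(\boldsymbol\Lambda)$ has second moment $\frac12\operatorname{tr}\boldsymbol\Lambda^2$. Since $\mathbf n_{\theta_0}=O(h^c)$, Lemma 3 yields
$$
K(\theta)=\tfrac14\mathbb E\operatorname{tr}\boldsymbol\Lambda^2+O(\omega^{2+c}).
$$
Split $\boldsymbol\Lambda$ into its scalar and traceless parts. The cross term involving $\mathbb E\varepsilon$ is $o(\omega^2)$ by Lemma 1(b), and the formula follows. ∎

*Proof of Proposition 1.* Pass to a subsequence along which $\theta_h\to(\lambda_\infty,\delta_\infty)$ and $t\to t_\infty$. If $t_\infty<\infty$, then $\kappa=0$, and Lemma 4 and (B.2) give the limit $\theta_0$. This step does not use symmetry.

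Let $t_\infty=\infty$. Lemma 4 gives $\mu\to0$, which is the assertion about $\lambda_h\delta_h^{-\nu}$. Put
$$
F(\lambda)=\left[\eta-\beta\{(\lambda/\lambda_0)^{1/\nu}\}\right]^2 .
$$
This function is strictly decreasing below $\lambda^\dagger$ and strictly increasing above it.

For fixed $\lambda'\in[\lambda_0,\lambda_+]$, choose the range so that
$$
\mu=\left[\eta-\beta\{(\lambda'/\lambda_0)^{1/\nu}\}\right]\operatorname{tr}\boldsymbol\Pi/(2d).
$$
By (A3), this parameter lies in $\Theta$ for small $h$. Since $\theta_h$ minimizes $K$, Lemma 5 gives
$$
K(\theta_h)\le d\,\mathbb E(e_{\lambda'}-e_{\lambda_0})^2+F(\lambda')\pi_h^2+o(\pi_h^2+v_{\lambda'}^2). \tag{B.3}
$$

Put $v_*=v_{\max(\lambda_h,\lambda_0)}$, and suppose that $\lambda_\infty\ne\lambda_0$. By Lemma 1(b), one of $v_{\lambda_h},v_{\lambda_0}$ is negligible relative to the other, so $\mathbb E\varepsilon^2\sim v_*^2$. In Lemma 5, the error $o(\mu^2)$ is absorbed by the second term, up to $o(a_h^2)$. Therefore
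$$
K(\theta_h)\ge\{d-o(1)\}v_*^2+\{F(\lambda_\infty)-o(1)\}\pi_h^2 . \tag{B.4}
$$
Comparison with (B.3) at $\lambda'=\lambda_0$ gives
$$
\{d-o(1)\}v_*^2\le\{F(\lambda_0)-F(\lambda_\infty)+o(1)\}\pi_h^2 .
$$
It follows that $F(\lambda_\infty)\le F(\lambda_0)$, so $\lambda_\infty>\lambda_0$. It also follows that $v_*=O(a_h)$, so $\lambda_\infty\le\kappa$ by Lemma 1(b). We have shown that either $\lambda_\infty=\lambda_0$ or $\lambda_0<\lambda_\infty\le\kappa$. This settles the case $\kappa\le\lambda_0$.

Finally, let $\kappa>\lambda_0$. We have $K(\theta_h)\ge\{F(\lambda_\infty)-o(1)\}\pi_h^2$. If $\lambda_\infty\ne\lambda_0$, this follows from (B.4). If $\lambda_\infty=\lambda_0$, it follows from Lemma 5, because then $v_*=o(a_h)$.

For every $\lambda'\in[\lambda_0,\lambda_+]$ with $\lambda'<\kappa$, we have $v_{\lambda'}=o(a_h)$. So (B.3) gives $F(\lambda_\infty)\le F(\lambda')$. By continuity, $\lambda_\infty$ minimizes $F$ on $[\lambda_0,\min(\kappa,\lambda_+)]$. Hence $\lambda_\infty=\min(\kappa,\lambda^\dagger,\lambda_+)$. ∎
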